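\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zb}{\overline{z}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\dist}{\mathrm{dist}}

\journal{\ \ \ }

\begin{document}

\begin{frontmatter}

\title{Fuel and Distance of a Second-order Multi-Agent Optimization Algorithm over Unbalanced Networks: Counterexamples and Sharp Stepsize Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mo, Hu, Yu and Ren proposed a surplus-based algorithm that steers second-order agents to a minimizer of a sum of differentiable, coercive, convex functions. This paper asks whether its convergence can be strengthened to finite fuel (total control effort) and finite travelled distance. The results hold on every fixed strongly connected digraph with at least two agents, for small enough sampling time and surplus gain. Under differentiability alone the answer is no: for every admissible stepsize sequence and every initial state, some objectives on the line make both quantities infinite. For stepsizes $\alpha_0(k+1)^{-p}$, $0<p\le1$, and locally $\nu$-H\"older gradients, we determine the worst case over objectives and initial states. The fuel used in $N$ steps is bounded if $p>1-\nu$, has order $\log N$ if $p=1-\nu$, and has order $N^{1-p/(1-\nu)}$ otherwise. In dimension at least two, the distance is always finite if and only if $p>\max\{1-\nu,1/(2+\nu)\}$. No strong convexity, error bound or \L ojasiewicz inequality is assumed.
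\end{abstract}

\end{frontmatter}

\section{Introduction}

Distributed gradient algorithms, which go back to work such as \cite{Nedic}, allow a network of agents to minimize a sum of private functions. On an unbalanced digraph, plain averaging gives the agents unequal weights. The surplus variable of \cite{Cai} corrects this, and it was combined with subgradient steps in \cite{Xi} for bounded subgradients. Mo, Hu, Yu and Ren \cite{Mo} carried the scheme over to second-order agents. They assumed neither a bound nor a Lipschitz condition on the gradients, and instead discarded large gradients by a switching rule of the kind used in \cite{Lin}. Their theorem states that, for square-summable stepsizes, the positions reach a common minimizer and the velocities vanish. For first-order agents, slower stepsizes were studied in \cite{Wang,Choi}, and a lower bound on the optimality gap was given in \cite{Jakovetic}.

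The agents of \cite{Mo} are physical bodies driven by forces. It therefore matters whether they complete the task with finite fuel and along a path of finite length, and convergence implies neither. Path length is well studied for centralized methods. Bounded gradient flows of convex functions in $\R^s$ have finite length \cite{Manselli,Daniilidis}, and so does gradient descent with a small stepsize when the gradient is Lipschitz \cite{Gupta}. On the other hand, the Tikhonov path \cite{Bolte} and the Nesterov flow \cite{Ryu} can be infinitely long. The positive results rest on the fact that the trajectory keeps approaching each of its future points. A distributed algorithm lacks this property, because the agents evaluate their gradients at different points.

This paper determines how far the theorem of \cite{Mo} can be improved in these two directions. There are three contributions.

First, compared with \cite{Mo}, we show that the hypotheses made there give neither finite fuel nor finite distance. This is so for every admissible stepsize sequence and every initial state (Theorem \ref{thm:C1}).

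Second, compared with \cite{Wang,Choi,Jakovetic}, which measure the optimization error, we measure the control effort. For stepsizes $\alpha_0(k+1)^{-p}$ and locally $\nu$-H\"older gradients, we find its exact worst-case order of growth. It is always bounded if and only if $p>1-\nu$ (Theorem \ref{thm:fuel}).

Third, compared with \cite{Manselli,Daniilidis,Gupta}, which are the closest results on length, we treat a distributed discrete-time algorithm whose gradients need not be Lipschitz. For the same stepsizes and objectives, in dimension at least two, the distance is always finite if and only if $p>\max\{1-\nu,1/(2+\nu)\}$ (Theorem \ref{thm:dist}). The two terms come from two different examples. In one the agents chatter at the sampling frequency, and in the other they drift along the optimal set.

\section{Preliminaries and Problem Statement}

The network is a digraph on $\{1,\dots,n\}$ with weights $a_{ij}\ge0$, where $a_{ii}=0$ and $a_{ij}>0$ means that agent $i$ hears agent $j$. Its Laplacian $L$ is given by $[Lx]_i=\sum_ja_{ij}(x_i-x_j)$. We fix a column stochastic matrix $B=[b_{ij}]$ with $b_{ij}>0$ exactly when $i=j$ or $a_{ij}>0$. A symbol without its agent index denotes the stacked vector, on which matrices act blockwise. Norms are Euclidean, and $\Delta x(k)=x(k+1)-x(k)$. The positive constants $C$ and $c$ may change from line to line. They may depend on all the data, including the objectives, the dimension and the initial state, but never on a time index.

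With sampling time $T$, the position $r_i$, velocity $q_i$ and input $u_i$ of agent $i$ lie in $\R^s$ and obey
\begin{equation}\label{plant}
r_i(k+1)=r_i(k)+Tq_i(k),\qquad q_i(k+1)=q_i(k)+Tu_i(k).
\end{equation}
Agent $i$ knows a function $f_i:\R^s\to\R$. The team minimizes $f=\sum_if_i$, whose set of minimizers is $X$. The \emph{fuel} and the \emph{distance} are
\[
\mathcal F(N)=\sum_{i=1}^n\sum_{k=0}^N\|u_i(k)\|,\qquad
\mathcal D(N)=\sum_{i=1}^n\sum_{k=0}^N\|\Delta r_i(k)\|.
\]
Since $T^2u_i=\Delta^2r_i$, we have
\begin{equation}\label{FD}
T^2\mathcal F(N)\le2\mathcal D(N+1).
\end{equation}
Our problem is to decide when $\mathcal F(\infty)$ and $\mathcal D(\infty)$ are finite.

\section{Algorithm Description}

Put $x=r+q$ and $h_k=T\alpha_k$, where $\alpha_k$ is the stepsize. The algorithm of \cite{Mo}, with surplus $y$ and surplus gain $\epsilon>0$, is
\begin{equation}\label{alg}
\begin{aligned}
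u(k)&=-q(k)-Lx(k)+\epsilon y(k),\\
y(k+1)&=TLx(k)+(B-\epsilon TI)y(k)-h_kd(k),\\
w(k)&=x(k)+By(k),\\
d_i(k)&=\begin{cases}\nabla f_i(w_i(k)),&\|\nabla f_i(w_i(k))\|\le\alpha_k^{-1/4},\\0,&\text{otherwise}.\end{cases}
\end{aligned}
\end{equation}
An initial state is a triple $(r(0),q(0),y(0))$; as in \cite{Mo}, it is unrestricted. Let $e(k)=h_kd(k)$ and
\[
Z=\begin{bmatrix}x\\y\end{bmatrix},\quad
M=\begin{bmatrix}I-TL&\epsilon TI\\TL&B-\epsilon TI\end{bmatrix},\quad
E=\begin{bmatrix}0\\I\end{bmatrix},\quad
J=\frac1n\begin{bmatrix}\one\one^T&\one\one^T\\0&0\end{bmatrix}.
\]
The closed loop is
\begin{equation}\label{loop}
r(k+1)=(1-T)r(k)+Tx(k),\qquad Z(k+1)=MZ(k)-Ee(k),
\end{equation}
and (\ref{plant}) gives
\begin{equation}\label{xu}
\Delta^2x(k)=T\,[u(k+1)-(1-T)u(k)].
\end{equation}
Define the mean $\zb=\frac1n\sum_i(x_i+y_i)$, the disagreement $\Zt=Z-JZ$, the offsets $\delta_i=w_i-\zb$ and the mean gradient $G_k=\frac1n\sum_id_i(k)$. Then $\delta=[I\ \,B]\Zt$. The columns of $M$ sum to one, so $JM=J$ and
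\begin{gather}
\zb(k+1)=\zb(k)-h_kG_k,\label{mean}\\
\Zt(k)=(M^k-J)Z(0)-\sum_{m=1}^k(M^{m-1}-J)Ee(k-m).\label{conv}
\end{gather}
By linearity, (\ref{conv}) also holds with $\Delta\Zt,\Delta Z,\Delta e$ in place of $\Zt,Z,e$.

The following three assumptions are in force throughout.

\begin{assumption}\label{as1}\rm
Each $f_i$ is convex and differentiable, and its set of minimizers is nonempty and bounded.
\end{assumption}
\begin{remark}\rm
This is the class of \cite{Mo}. Each $f_i$ is then coercive with continuous gradient, and $X$ is nonempty and compact. For $0<\nu\le1$, we say that the objectives are \emph{of class $\mathcal H_\nu$} if, in addition, each $\nabla f_i$ is $\nu$-H\"older on bounded sets. The gradients may grow arbitrarily fast.
\end{remark}

\begin{assumption}\label{as2}\rm
The digraph is strongly connected, $n\ge2$, $0<T<2$, and $T\sum_ja_{ij}<1$ for all $i$.
\end{assumption}
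\begin{remark}\rm
The condition $T<2$ makes the first equation of (\ref{loop}) stable. The matrix $I-TL$ is row stochastic with positive diagonal, so $2I-TL$ is invertible. We fix a vector $v$ with positive entries and $Bv=v$, and put $x^\star=-\epsilon T(2I-TL)^{-1}v\ne0$.
\end{remark}

\begin{assumption}\label{as3}\rm
The stepsizes are positive and nonincreasing, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$.
\end{assumption}
\begin{remark}\rm
We say that the stepsizes \emph{have exponent $p$} if $\alpha_k=\alpha_0(k+1)^{-p}$ with $0<p\le1$. In \cite{Mo} it is also required that $\sum_k\alpha_k^2<\infty$, which corresponds to $p>1/2$.
\end{remark}

\begin{lemma}\rm\label{lem:M}
There is $\epsilon_0>0$, depending only on $L$, $B$ and $T$, such that for $0<\epsilon<\epsilon_0$:

(i) $\|M^k-J\|\le\Gamma\gamma^k$ for all $k\ge0$, with some $\Gamma>0$ and $0<\gamma<1$;

(ii) $M$ and $LB+\epsilon I$ are invertible;

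(iii) $w^\star=x^\star+v$ has positive entries.
\end{lemma}
{\bf Proof.} Part (i) is the convergence theorem for surplus consensus \cite{Cai,Xi}, quoted as Lemma 1 in \cite{Mo}. If $MZ=0$, then $x=-By$ and $((I-TL)B-\epsilon TI)y=0$. Hence (ii) fails for only finitely many $\epsilon$. Part (iii) holds because $x^\star\to0$ as $\epsilon\to0$. \hfill$\Box$

\medskip
From now on $0<\epsilon<\epsilon_0$. Parts (ii) and (iii) are used only in Theorems \ref{thm:conv}(b) and \ref{thm:fuel}(b).

\section{Convergence Analysis}

We begin with boundedness. The proof in \cite{Mo} treats $w_i$ as a convex combination of the vectors $x_j$ and $x_j+y_j$, but the coefficient of $x_j$ is $-b_{ij}$ for $j\ne i$. We therefore give a separate proof. Its second half is a standard argument, used also in \cite{Wang,Mo}.

\begin{lemma}\rm\label{lem:bd}
The sequence $Z(k)$ is bounded, and there is $k_1$ such that $d_i(k)=\nabla f_i(w_i(k))$ for all $i$ and $k\ge k_1$. Moreover, $\Zt(k)$, $r_i(k)-\zb(k)$ and $\dist(\zb(k),X)$ tend to zero. If the stepsizes have exponent $p$, then $\|\Zt(k)\|\le C\alpha_k$.
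\end{lemma}
{\bf Proof.} The switching rule gives $\|e_i(k)\|\le T\alpha_k^{3/4}\to0$. Thus $\Zt(k)\to0$ by (\ref{conv}), and $r_i(k)-\zb(k)\to0$ by (\ref{loop}) and (\ref{mean}).

By coercivity, choose $R$ such that $f_i(z)\ge f_i(z')$ whenever $\|z\|\ge R$ and $\|z'\|\le2$. Convexity gives $\langle\nabla f_i(z),z-z'\rangle\ge0$ for these points, so $\langle\nabla f_i(z),z\rangle\ge2\|\nabla f_i(z)\|$. For large $k$ we have $\|\delta_i(k)\|\le1$ and $\|e_i(k)\|\le1$. If also $\|\zb(k)\|\ge R+1$, then $\langle e_i(k),\zb(k)\rangle\ge\|e_i(k)\|$, whether or not the gradient is discarded. In that case
\[
\|\zb(k+1)\|^2\le\|\zb(k)\|^2-\frac2n\sum_i\|e_i(k)\|+\frac1n\sum_i\|e_i(k)\|^2\le\|\zb(k)\|^2.
\]
Otherwise $\|\zb(k+1)\|\le R+2$. So $Z(k)$ and the gradients along the trajectory are bounded. This gives $k_1$ and, through (\ref{conv}), the last assertion.

Uniform continuity on bounded sets gives $G_k=\frac1n\nabla f(\zb(k))+o(1)$. Hence
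\[
\dist(\zb(k+1),X)^2\le\dist(\zb(k),X)^2-\frac{2h_k}n\big[f(\zb(k))-\min f-o(1)\big].
\]
Fix $\eta>0$ and let $k$ be large. If $\dist(\zb(k),X)\ge\eta$, the squared distance falls by at least $c_\eta h_k$, with $c_\eta>0$. If not, the next distance is at most $2\eta$. Since $\sum h_k=\infty$, the distance is eventually at most $2\eta$. \hfill$\Box$

\medskip
For offsets $\chi=(\chi_1,\dots,\chi_n)$, define the convex function
\[
F_\chi(z)=\frac1n\sum_if_i(z+\chi_i).
\]
The first inequality below is a local form of the well-known cocoercivity of H\"older gradients.

\begin{lemma}\rm\label{lem:co}
Let the objectives be of class $\mathcal H_\nu$, and put $\beta=1+1/\nu$. For $z,z',\chi$ in fixed bounded sets and $k\ge k_1$,
\begin{gather}
\langle\nabla f_i(z)-\nabla f_i(z'),z-z'\rangle\ge c\|\nabla f_i(z)-\nabla f_i(z')\|^\beta,\label{coco}\\
\langle G_k-\nabla F_\chi(z'),z-z'\rangle\ge-C\big(\|\delta(k)-\chi\|+\|z-\zb(k)\|\big)^{1+\nu}.\label{am}
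\end{gather}
\end{lemma}
{\bf Proof.} Let $\|z\|,\|z'\|\le R$, and let $H$ be a H\"older constant of $\nabla f_i$ on the ball of radius $3R$. Assume that $g=\nabla f_i(z)-\nabla f_i(z')$ is nonzero, and put $t=(\|g\|/2H)^{1/\nu}\le2R$. The function $\psi=f_i-f_i(z')-\langle\nabla f_i(z'),\cdot-z'\rangle$ is nonnegative and convex, and it vanishes at $z'$. Therefore
\[
0\le\psi(z-tg/\|g\|)\le\psi(z)-t\|g\|+Ht^{1+\nu}\le\langle g,z-z'\rangle-t\|g\|/2,
\]
which is (\ref{coco}).

Next put $g_i=\nabla f_i(w_i(k))-\nabla f_i(z'+\chi_i)$ and $\eta_i=\delta_i(k)-\chi_i+\zb(k)-z$. Then $z-z'=w_i(k)-(z'+\chi_i)-\eta_i$. By (\ref{coco}) and Young's inequality,
\[
\langle g_i,z-z'\rangle\ge c\|g_i\|^\beta-\|g_i\|\|\eta_i\|\ge-C\|\eta_i\|^{1+\nu}.
\]
Averaging over $i$ gives (\ref{am}). \hfill$\Box$

\medskip
A path of finite length converges, so we first locate the threshold for convergence to a point. Part (a) is the usual quasi-Fej\'er argument, and part (b) is the drifting example.

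\begin{theorem}\rm\label{thm:conv}
Let $0<\nu\le1$, and let the stepsizes have exponent $p$.

(a) If $p>1/(2+\nu)$ and the objectives are of class $\mathcal H_\nu$, then all positions converge to one point of $X$.

(b) If $p\le1/(2+\nu)$, there are objectives of class $\mathcal H_\nu$ on $\R^2$ for which no position $r_i(k)$ converges, whatever the initial state.
\end{theorem}
{\bf Proof.} Let $\hat z_k=(\zb(k)+\zb(k+1))/2$. For every $z'$, (\ref{mean}) gives
\begin{equation}\label{mid}
\|\zb(k+1)-z'\|^2-\|\zb(k)-z'\|^2=-2h_k\langle G_k,\hat z_k-z'\rangle.
\end{equation}

(a) Take $z'\in X$, $z=\hat z_k$ and $\chi=0$ in (\ref{am}). The right side of (\ref{mid}) is then at most $C\alpha_k^{2+\nu}$, which is summable. Thus $\|\zb(k)-z'\|$ converges for every $z'\in X$. By Lemma \ref{lem:bd}, we may take $z'$ to be a cluster point of $\zb(k)$, and (a) follows.

(b) \emph{Step 1: unequal offsets.} Choose $g\in\R^n\setminus\{0\}$ with $\one^Tg=0$. Since $JEg=0$, the series $Z^\circ=-\sum_{m\ge0}M^mEg$ converges, and $Z^\circ=MZ^\circ-Eg$. Its blocks satisfy
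\[
Lx^\circ=\epsilon y^\circ,\qquad(I-B)y^\circ=-g,\qquad\one^T(x^\circ+y^\circ)=0.
\]
Put $\chi^\circ=x^\circ+By^\circ$, so that $\one^T\chi^\circ=0$. If $\chi^\circ$ were zero, then $(LB+\epsilon I)y^\circ=0$, and hence $y^\circ=0$ and $g=0$. So $\chi^\circ$ has two different entries. After relabelling the agents and scaling $g$, we have $\chi^\circ_1-\chi^\circ_2=13$.

\emph{Step 2: the objectives.} Choose integers $1\le K_1<K_2<\cdots$ such that the numbers $\tau_j=h_{K_j}$ satisfy
\[
\tau_1\le\tfrac12,\qquad(1+\tau_1^2)^{1/(2\nu)}\le2,\qquad\tau_{j+1}\le\tau_j/14,\qquad\tau_{j+1}^\nu\le\tau_j^\nu/2.
\]
For $z=(\xi,\zeta)\in\R^2$, define
\begin{gather*}
A_j(z)=\tau_j^\nu\big[\zeta+\tau_j((-1)^j\xi-3)\big],\qquad P_0=\sup_jA_j,\\
P(z)=\min_{z'}\Big\{P_0(z')+\frac{\|z-z'\|^{1+\nu}}{1+\nu}\Big\}.
\end{gather*}
Both $P_0$ and $P$ are finite, convex and nonnegative, and both vanish at $0$. Their conjugates satisfy $P^*=P_0^*+\|\cdot\|^\beta/\beta$. Consequently
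\begin{equation}\label{sub}
a\in\partial P(z)\iff a\in\partial P_0(z-\|a\|^{\beta-2}a).
\end{equation}
Since $\beta\ge2$, we have $\langle\|a\|^{\beta-2}a-\|a'\|^{\beta-2}a',a-a'\rangle\ge c\|a-a'\|^\beta$. Together with (\ref{sub}) and the monotonicity of $\partial P_0$, this gives $\|a-a'\|\le C\|z-z'\|^\nu$ for $a\in\partial P(z)$ and $a'\in\partial P(z')$. So $P$ is differentiable with $\nu$-H\"older gradient.

On the rectangle $|\xi|\le2$, $10\tau_j\le\zeta\le14\tau_j$, we have $A_j\ge\tau_j^\nu\zeta/2$ and $A_l\le\tau_l^\nu(\zeta-\tau_l)$. The last bound is nonpositive for $l<j$ and at most $\tau_j^\nu\zeta/2$ for $l>j$. Hence $P_0=A_j$ on the rectangle. As $\|\nabla A_j\|^{\beta-1}\le2\tau_j\le1$, (\ref{sub}) shows that
\begin{equation}\label{gradP}
\nabla P\big(-(-1)^j,\,12\tau_j\big)=\nabla A_j=\big((-1)^j\tau_j^{1+\nu},\,\tau_j^\nu\big).
\end{equation}

Give every agent $i$ the function $g_i\zeta+\max\{\|z\|-2,0\}^2$. Add $P(z)$ for agent $1$ and $|\zeta|^{1+\nu}/(1+\nu)$ for agent $2$. These objectives are of class $\mathcal H_\nu$. The linear terms cancel in $f$, and all other terms are nonnegative and vanish at $0$. On $X$, therefore, those other terms and their gradients vanish, and $\nabla f_i=(0,g_i)$.

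Put $\chi^j_i=(0,\tau_j\chi_i^\circ)$ and $z_j=(-(-1)^j,(12-\chi_1^\circ)\tau_j)$. The second coordinates of $z_j+\chi^j_1$ and $z_j+\chi^j_2$ are $12\tau_j$ and $-\tau_j$. For large $j$, all points $z_j+\chi^j_i$ have norm less than $2$, so (\ref{gradP}) gives
\begin{equation}\label{force}
\nabla F_{\chi^j}(z_j)=\tfrac1n\big((-1)^j\tau_j^{1+\nu},\,0\big).
\end{equation}

\emph{Step 3: the drift.} For any initial state, Lemma \ref{lem:bd} gives $d_i(k)\to(0,g_i)$. Hence $\Delta\zb(k)=o(h_k)$. Dominated convergence in (\ref{conv}), with $h_{k-m}/h_k\le1+m$, gives $\delta_i(k)/h_k\to(0,\chi_i^\circ)$.

Suppose that $\zb(k)\to(\xi_\infty,\zeta_\infty)$. Let $j\to\infty$ through integers with $(-1)^j\xi_\infty\ge0$. For $0<\eta\le1/2$ and $K_j\le k<(1+\eta)K_j$, we have
\[
\|\delta(k)-\chi^j\|+\|\Delta\zb(k)\|\le(\eta\|\chi^\circ\|+o(1))\tau_j.
\]
Fix $\eta$ small enough. By (\ref{am}) and (\ref{force}), for large $j$ and these $k$,
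\[
\langle G_k,\hat z_k-z_j\rangle\ge\Big(\frac1n-C\eta^{1+\nu}-o(1)\Big)\tau_j^{1+\nu}\ge\frac{\tau_j^{1+\nu}}{2n}.
\]
By (\ref{mid}), $\|\zb(k)-z_j\|^2$ falls by at least $\eta K_j\tau_j^{2+\nu}/(2n)$ over this range of $k$. This amount is bounded away from zero because $p(2+\nu)\le1$. Since the $z_j$ are bounded, this contradicts the convergence of $\zb(k)$. Finally $r_i(k)-\zb(k)\to0$, so no position converges. \hfill$\Box$

\section{Fuel Analysis}

The next theorem covers every stepsize sequence allowed in \cite{Mo}. Its objective is built in stages, in the manner of a resisting oracle \cite{Nemirovski}.

\begin{theorem}\rm\label{thm:C1}
Let $s=1$. For every stepsize sequence satisfying Assumption \ref{as3} and every initial state, there are objectives satisfying Assumption \ref{as1} such that all positions converge to the unique minimizer of $f$, while $\mathcal F(\infty)=\mathcal D(\infty)=\infty$.
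\end{theorem}
{\bf Proof.} For now set $d_i\equiv0$ for $i\ge2$ and $d_1(k)=\varphi(w_1(k))$, with $\varphi$ to be chosen. We first show that a relay always chatters. Suppose that, for some $m>0$ and $b\in\R$, we have $\varphi\le-m$ on $(-\infty,b)$ and $\varphi\ge m$ on $[b,\infty)$. We claim that
\begin{equation}\label{relay}
\sum_k|\Delta e_1(k)|=\infty.
\end{equation}
Indeed, $\Delta w_1=-e_1/n+\Delta\delta_1$. If $e_1(k)$ and $e_1(k+1)$ have the same sign, then $w_1(k)$ and $w_1(k+1)$ lie in the same one of the two half-lines. If the signs differ, then $|e_1(k)|\le|\Delta e_1(k)|$. In both cases,
\[
|w_1(k+1)-b|\le|w_1(k)-b|-\tfrac1n|e_1(k)|+\tfrac2n|\Delta e_1(k)|+|\Delta\delta_1(k)|.
\]
If $\Delta e_1$ were absolutely summable, so would be $\Delta\delta_1$, by (\ref{conv}). Summing would then give $\sum|e_1(k)|<\infty$, contrary to $|e_1(k)|\ge mh_k$. This proves (\ref{relay}).

Now we build a continuous $\varphi$. Put $m_j=\alpha_0^{-1/4}/j$. At stage $j$, the function $\varphi$ is already defined outside an open interval $I_j=(a_j,b_j)$. It is continuous and nondecreasing there, with $\varphi(a_j)=-m_j$ and $\varphi(b_j)=m_j$. We start with $I_1=(-1,1)$ and the constant values $-m_1$ and $m_1$ on its two sides.

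Extend $\varphi$ provisionally by $-m_j$ on $I_j$, and run the system from the given initial state. By (\ref{relay}), there is $N_j$ with $\sum_{k<N_j}|\Delta e_1(k)|\ge j$. Choose $a'\in I_j$ such that $(a',b_j)$ contains none of $w_1(0),\dots,w_1(N_j)$. Make the value $-m_j$ permanent on $[a_j,a']$, and let $I_{j+1}$ be the open middle third of $(a',b_j)$. Assign $-m_{j+1}$ and $m_{j+1}$ to its endpoints and interpolate linearly on the two outer thirds.

The intervals shrink to a point $z^*$, where we set $\varphi(z^*)=0$. The final $\varphi$ is continuous and nondecreasing, and it vanishes only at $z^*$. Its run agrees with the $j$th provisional run up to time $N_j$, so it satisfies (\ref{relay}). Let $f_1'=\varphi$. No gradient is discarded, because $|\varphi|\le\alpha_0^{-1/4}\le\alpha_k^{-1/4}$.

The run is bounded, since $\Zt$ and $e_1$ are bounded and $e_1$ has the sign of $w_1$ when $|w_1|\ge1$. Take $R>1$ larger than all $|w_i(k)|$, and put $f_i(z)=\max\{|z|-R,0\}^2$ for $i\ge2$. This leaves the run unchanged and gives $X=\{z^*\}$. By Lemma \ref{lem:bd}, all positions converge to $z^*$.

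Finally, $\Delta e_1=-\one^T(\Delta^2x+\Delta^2y)$ by (\ref{mean}), and $\epsilon Ty(k)=x(k+1)-(I-TL)x(k)$. With (\ref{xu}), these give $\sum|\Delta e_1(k)|\le C\mathcal F(\infty)$. So the fuel is infinite, and by (\ref{FD}) so is the distance. \hfill$\Box$

\medskip
For H\"older gradients, the cost of chattering can be determined up to constant factors. Put
\[
S(N)=\begin{cases}1,&p>1-\nu,\\ \log N,&p=1-\nu,\\ N^{1-p/(1-\nu)},&p<1-\nu.\end{cases}
\]

\begin{theorem}\rm\label{thm:fuel}
Let $0<\nu\le1$, and let the stepsizes have exponent $p$.

(a) For all objectives of class $\mathcal H_\nu$ and every initial state, there is $C$ such that, for $N\ge2$,
\[
\mathcal F(N)+\sum_{k\le N}\|\Delta\Zt(k)\|\le CS(N).
\]

(b) If $p\le1-\nu$, there are objectives of class $\mathcal H_\nu$ on $\R$ and an initial state such that $\mathcal F(N)\ge cS(N)$ for all large $N$. These objectives have bounded gradients, and each has $0$ as its only minimizer.
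\end{theorem}
{\bf Proof.} (a) \emph{Step 1: reduction to the variation of the gradients.} Define
\[
D_k=\|\Delta d(k)\|,\qquad\Dh_k=\sum_{l\le k}\gamma^{(k-l)/2}D_l,\qquad U_N=1+\sum_{k\le N}\alpha_kD_k.
\]
Then $D_k\le\Dh_k\le C$. For $l\le k$ we have $(k+1)/(l+1)\le1+k-l$. This and Jensen's inequality give, for fixed $\mu\in\R$ and $b\ge1$,
\begin{equation}\label{jensen}
\sum_{k\le N}(k+1)^\mu\Dh_k^b\le C\sum_{k\le N}(k+1)^\mu D_k^b.
\end{equation}
We have $\|\Delta e(k)\|\le C\alpha_k(D_k+\frac1{k+1})$. The same ratio bound and (\ref{conv}) therefore give
\begin{equation}\label{dZ}
\|\Delta e(k)\|+\|\Delta\Zt(k)\|\le C\alpha_k\Big(\Dh_k+\frac1{k+1}\Big).
\end{equation}
The sum of the right side over $k\le N$ is at most $CU_N$. By (\ref{mean}),
\[
\|\Delta^2x(k)\|\le C\big(\|\Delta e(k)\|+\|\Delta\Zt(k)\|+\|\Delta\Zt(k+1)\|\big).
\]
Since $|1-T|<1$, (\ref{xu}) now yields $\mathcal F(N)\le CU_N$. It remains to prove $U_N\le CS(N)$.

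\emph{Step 2: two energy inequalities.} The sequence $\Phi_k=\frac1n\sum_if_i(w_i(k))$ is bounded, and $\Delta w_i(k)=-h_kG_k+\Delta\delta_i(k)$. For $k\ge k_1$, convexity and (\ref{dZ}) give
\[
\Phi_{k+1}-\Phi_k\le\frac1n\sum_i\langle d_i(k+1),\Delta w_i(k)\rangle
\le-h_k\|G_k\|^2+C\alpha_k\Big(\Dh_k+\frac1{k+1}\Big).
\]
Summing, we get
\begin{equation}\label{en1}
\sum_{k\le N}\alpha_k\|G_k\|^2\le CU_N.
\end{equation}
Next, (\ref{coco}) gives $cD_k^\beta\le\frac1n\sum_i\langle\Delta d_i(k),\Delta w_i(k)\rangle$. We also have
\[
-2\langle G_{k+1}-G_k,G_k\rangle=\|G_k\|^2-\|G_{k+1}\|^2+\|G_{k+1}-G_k\|^2.
\]
Hence, for $k\ge k_1$ and a fixed constant $C_0>0$,
\begin{equation}\label{en2}
D_k^\beta\le C_0\alpha_k\big(\|G_k\|^2-\|G_{k+1}\|^2\big)+C\alpha_k\Dh_k^2+C\frac{\alpha_kD_k}{k+1}.
\end{equation}

\emph{Step 3: a weighted sum.} If $p\le1-\nu$, let $\theta=p/(1-\nu)$. Otherwise choose $\theta\in(1,1+p)$ with $\theta(1-\nu)\le p$. Put
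\[
\lambda_k=(k+1)^{-\theta},\qquad W_k=\alpha_k/\lambda_k,\qquad Q_N=\sum_{k\le N}W_kD_k^\beta.
\]
In both cases,
\[
\alpha_k\le\alpha_0\lambda_k^{1-\nu},\qquad\frac{W_k}{k+1}\to0,\qquad\sum_{k\le N}\lambda_k\le CS(N).
\]
Separating the cases $D_k\le\lambda_k^\nu$ and $D_k>\lambda_k^\nu$ gives $\alpha_kD_k\le\alpha_0\lambda_k+W_kD_k^\beta$. So
\begin{equation}\label{UQ}
U_N\le CS(N)+Q_N.
\end{equation}
Multiply (\ref{en2}) by $W_k$ and sum by parts. The boundary term at $N+1$ is nonpositive, and $|W_k\alpha_k-W_{k-1}\alpha_{k-1}|\le CW_k\alpha_k/(k+1)$. Thus
\[
Q_N\le C+C\sum_{k\le N}\frac{W_k}{k+1}\,\alpha_k\big(\|G_k\|^2+D_k\big)+C\sum_{k\le N}W_k\alpha_k\Dh_k^2.
\]
Let $\eta>0$; below, only $C_\eta$ depends on $\eta$. Since $W_k/(k+1)\to0$, (\ref{en1}) bounds the first sum by $C_\eta+C\eta U_N$. For the second sum we use
\[
\alpha_k\Dh_k^2\le\eta\Dh_k^\beta+C_\eta\lambda_k^{1+\nu}.
\]
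For $\nu<1$ this is Young's inequality, because $\beta/(\beta-2)=(1+\nu)/(1-\nu)$. For $\nu=1$ it holds because $\beta=2$ and $\alpha_k\le\eta$ for all but finitely many $k$. Now $W_k\lambda_k^{1+\nu}\le\alpha_0\lambda_k$, so (\ref{jensen}) gives
\[
Q_N\le C_\eta S(N)+C\eta(U_N+Q_N).
\]
For small $\eta$, this and (\ref{UQ}) prove $U_N\le CS(N)$.

(b) We prescribe the motion and then find objectives that produce it. Let $\theta=p/(1-\nu)\le1$ and $\lambda(t)=(t+1)^{-\theta}$. Define
\begin{align*}
x(k)&=(-1)^k\lambda(k)x^\star,&y(k)&=\frac{x(k+1)-(I-TL)x(k)}{\epsilon T},\\
w(k)&=x(k)+By(k),&e(k)&=w(k)-x(k+1)-y(k+1).
\end{align*}
Then $Z(k+1)=MZ(k)-Ee(k)$, as one sees from the first block row and the sum of the two block rows.

Both $(-1)^kw_i(k)$ and $(-1)^ke_i(k)$ are fixed linear combinations of $\lambda(k)$, $\lambda(k+1)$ and $\lambda(k+2)$. Replacing $\lambda$ by $1$ would give $y(k)=(-1)^kv$, $w(k)=(-1)^kw^\star$ and $e(k)=2(-1)^kw^\star$. So the coefficients sum to $w_i^\star>0$ and $2w_i^\star$, respectively. The formulas for $\rho_i(k)=(-1)^kw_i(k)$ and $\mu_i(k)=(-1)^ke_i(k)/h_k$ make sense for real arguments. Since $\theta-p=\theta\nu$, they give
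\[
\rho_i(t)=w_i^\star t^{-\theta}\big(1+O(1/t)\big),\qquad
\mu_i(t)=\frac{2w_i^\star}{T\alpha_0}\,t^{-\theta\nu}\big(1+O(1/t)\big).
\]
The factors in parentheses are convergent power series in $1/t$ and can be differentiated termwise. Hence there is an integer $k_0$ such that, on $[k_0,\infty)$, both functions decrease strictly to zero and $0<\mu_i'/\rho_i'\le C\rho_i^{\nu-1}$.

Define $\varphi_i(\rho_i(t))=\mu_i(t)$ for $t\ge k_0$. Continue $\varphi_i$ as a constant to the right of $\rho_i(k_0)$, and extend it to an odd function. It is bounded and nondecreasing, and it vanishes only at $0$. It is $\nu$-H\"older, since $\varphi_i'(\rho)\le C\rho^{\nu-1}$ for $0<\rho<\rho_i(k_0)$. By construction, $e_i(k)=h_k\varphi_i(w_i(k))$ for $k\ge k_0$.

It remains to reach $Z(k_0)$ from time $0$. Let $\varphi$ act by $\varphi_i$ on the $i$th entry. The map $Z\mapsto MZ-h_kE\varphi([I\ \,B]Z)$ is a bounded continuous perturbation of an invertible linear map. It is onto by Brouwer's theorem. We may therefore redefine $Z(k_0-1),\dots,Z(0)$ as successive preimages.

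Multiply the whole trajectory by $\eta>0$ and set $f_i'(z)=\eta\varphi_i(z/\eta)$. For small $\eta$ we have $|f_i'|\le\alpha_0^{-1/4}$, so no gradient is discarded. With $r(0)=x(0)$ and $q(0)=0$, the scaled trajectory is a run of (\ref{alg}). It satisfies $\|\Delta^2x(k)\|\ge\eta\|x^\star\|\lambda(k)$ for $k\ge k_0$. By (\ref{xu}), $\mathcal F(N)\ge c\sum_{k=k_0}^{N-1}\lambda(k)$, which proves (b). \hfill$\Box$

\section{Distance Analysis}

We now show that the distance is finite whenever the exponent excludes both examples. The proof needs a length estimate that tolerates errors. The mean-width argument in the first half of the next proof is that of \cite{Manselli,Daniilidis}. We combine it with the observation that the width of the future arc is a Lipschitz function of the starting point.

\begin{lemma}\rm\label{lem:len}
Let $F:\R^s\to\R$ be convex, differentiable and coercive, and let $\phi_t$ be the flow of $\dot z=-\nabla F(z)$. Suppose that $t_m\ge0$ and $\|z_{m+1}-\phi_{t_m}(z_m)\|\le\rho_m$ for $0\le m<N$. Then
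\[
\sum_{m<N}\|z_{m+1}-z_m\|\le C_s\Big(\|z_N-z_0\|+\sum_{m<N}\rho_m\Big),
\]
where $C_s$ depends only on $s$.
\end{lemma}
{\bf Proof.} The flow exists for all $t\ge0$ by continuity and coercivity. It is unique and nonexpansive because $\nabla F$ is monotone. Since $F$ is convex and does not increase along the flow,
\begin{equation}\label{sc}
t\mapsto\|\phi_t(z)-\phi_{t'}(z)\|\quad\text{is nonincreasing on }[0,t'].
\end{equation}
Let $\omega$ be uniformly distributed on the unit sphere, and define
\[
\Psi(z,t)=\mathbf E\max_{0\le t'\le t}\langle\omega,\phi_{t'}(z)\rangle.
\]
Then $\Psi(\cdot,t)$ is $1$-Lipschitz. By (\ref{sc}), $0\le\Psi(z,t)\le\|z-\phi_t(z)\|$. We claim that, for some $c_s>0$ depending only on $s$,
\begin{equation}\label{width}
\Psi(z,t+t')-\Psi(\phi_t(z),t')\ge c_s\|z-\phi_t(z)\|.
\end{equation}

Assume $\ell=\|z-\phi_t(z)\|>0$, and let $Y$ be the arc traced during $[t,t+t']$. For $a\in Y$, (\ref{sc}) gives $\|a-\phi_t(z)\|\le\|a-z\|$, and so $\|a-z\|\ge\ell/2$. If $a$ precedes $a'$ on $Y$, then $\|a-a'\|\le\|z-a'\|$, and so $\langle a-z,a'-z\rangle\ge0$.

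Let $b$ be the point of least norm in the convex hull of the unit vectors $(a-z)/\|a-z\|$, $a\in Y$. By Carath\'eodory's theorem, $b$ is a convex combination of $s+1$ of them. Their inner products are nonnegative, so $\|b\|\ge2\eta$ with $\eta=\frac12(s+1)^{-1/2}$. By minimality, each of the unit vectors has inner product at least $\|b\|$ with $b/\|b\|$. Therefore, if $\omega$ is within distance $\eta$ of $-b/\|b\|$,
\[
\max_{a\in Y}\langle\omega,a\rangle\le\langle\omega,z\rangle-\eta\ell/2.
\]
The probability of this event is positive and depends only on $s$. The full arc contains both $z$ and $Y$, so (\ref{width}) follows.

Put $T_m=\sum_{l=m}^{N-1}t_l$. By (\ref{width}) and the Lipschitz property,
\[
c_s\big(\|z_{m+1}-z_m\|-\rho_m\big)\le\Psi(z_m,T_m)-\Psi(z_{m+1},T_{m+1})+\rho_m.
\]
Nonexpansiveness also gives $\Psi(z_0,T_0)\le\|z_0-\phi_{T_0}(z_0)\|\le\|z_N-z_0\|+\sum\rho_m$. Summing over $m$ proves the lemma. \hfill$\Box$

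\begin{theorem}\rm\label{thm:dist}
Let $s\ge2$ and $0<\nu\le1$, and let the stepsizes have exponent $p$. Then $\mathcal D(\infty)<\infty$ for all objectives of class $\mathcal H_\nu$ and all initial states if and only if
\begin{equation}\label{thr}
p>\max\Big\{1-\nu,\ \frac1{2+\nu}\Big\}.
\end{equation}
\end{theorem}
{\bf Proof.} Necessity follows from Theorem \ref{thm:conv}(b), and from Theorem \ref{thm:fuel}(b) together with (\ref{FD}). To place either example in $\R^s$, add the squares of the extra coordinates to each $f_i$ and start those coordinates at zero.

Assume (\ref{thr}), and put $\sigma=\min\{1,\nu+\nu^2\}$. Since $2-\nu-\nu^2=(1-\nu)(2+\nu)$, condition (\ref{thr}) is equivalent to $p(2+\nu)>2-\sigma$. Fix an integer $R\ge1$ and a number $\kappa>0$ with
\begin{equation}\label{kappa}
2-\sigma+1/R-p(2+\nu)\le-2\kappa,\qquad1-\nu-p\le-2\kappa.
\end{equation}
By Theorem \ref{thm:fuel}(a), $\sum\|\Delta\Zt(k)\|<\infty$. In view of (\ref{loop}), it suffices to bound
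\[
V=1+\sum_{k<2^N}\|\Delta\zb(k)\|
\]
independently of $N$. Note that $\sum_{k<2^N}\|\Delta w(k)\|\le CV$. We apply Lemma \ref{lem:len} on $R+1$ successively finer time scales, freezing the offsets anew on each.

\emph{Step 1: comparison with a flow.} Let $t_k=\sum_{l<k}h_l$, and let $z(t)$ be the piecewise linear curve with $z(t_k)=\zb(k)$. Let $\chi$ be $0$ or one of the vectors $\delta(k)$, and let $\phi^\chi$ be the gradient flow of $F_\chi$. These functions are uniformly coercive and uniformly bounded on bounded sets. So all their flow lines that start at points $\zb(l)$ stay in one bounded set. If $z'(t)$ is such a flow line, $k\ge k_1$ and $t_k<t<t_{k+1}$, then (\ref{am}) gives
\[
\frac d{dt}\|z(t)-z'(t)\|^2\le C\big(\|\delta(k)-\chi\|+\|\Delta\zb(k)\|\big)^{1+\nu}.
\]
Hence, for $k_1\le l<l'$,
\begin{equation}\label{cmp}
\big\|\zb(l')-\phi^\chi_{t_{l'}-t_l}(\zb(l))\big\|^2\le C\sum_{k=l}^{l'-1}\alpha_k\big(\|\delta(k)-\chi\|+\|\Delta\zb(k)\|\big)^{1+\nu}.
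\end{equation}
For $\chi=0$, $l=2^j$ and $l'=2^{j+1}$, the right side is at most $C2^{j(1-p(2+\nu))}$. The square roots of these bounds are summable, so Lemma \ref{lem:len} yields
\begin{equation}\label{top}
\sum_j\|\zb(2^{j+1})-\zb(2^j)\|<\infty.
\end{equation}

\emph{Step 2: oscillation of the offsets.} Fix $K=2^j$ with $K/2\ge\max\{k_1,1\}$ and $j<N$. For an interval of integers $I\subset[K,2K)$, define
\[
\Omega(I)=\frac{|I|}K+\sum_{m=1}^{K/2}\gamma^m\sum_{k\in I}\|\Delta w(k-m)\|.
\]
This function is additive, and $\Omega([K,2K))\le CV$. For $k,l\in I$ and $1\le m\le K/2$, the H\"older condition gives
\[
\|e(k-m)-e(l-m)\|\le C\alpha_K\Big[\frac{|I|}K+\Big(\sum_{k'\in I}\|\Delta w(k'-m)\|\Big)^\nu\Big].
\]
Insert this into (\ref{conv}). The initial terms and the terms with $m>K/2$ contribute at most $C\gamma^{K/2}\le C\alpha_K/K$. Concavity of $t\mapsto t^\nu$ then gives $\|\delta(k)-\delta(l)\|\le C\alpha_K\Omega(I)^\nu$. The left side is also at most $C\alpha_K$, by Lemma \ref{lem:bd}. Since $\min\{1,t\}^{\nu(1+\nu)}\le t^\sigma$, we obtain
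\begin{equation}\label{osc}
\|\delta(k)-\delta(l)\|^{1+\nu}\le C\alpha_K^{1+\nu}\Omega(I)^\sigma\qquad(k,l\in I).
\end{equation}

\emph{Step 3: refinement.} For $0\le\ell\le R$, put $m_\ell=2^{\lfloor j(R-\ell)/R\rfloor}$. Then $m_0=K$, $m_R=1$ and $m_\ell/m_{\ell+1}\le2K^{1/R}$. Let $\Lambda_\ell$ be the length of the polygon through $\zb(K),\zb(K+m_\ell),\dots,\zb(2K)$.

Fix $\ell<R$. Divide $[K,2K)$ into intervals $I$ of length $m_\ell$, and divide each $I$ into intervals $I'$ of length $m_{\ell+1}$. On $I$, apply Lemma \ref{lem:len} with $F=F_\chi$ and $\chi=\delta(\min I)$ to the values of $\zb$ at the endpoints of the intervals $I'$. By (\ref{cmp}), (\ref{osc}) and subadditivity of the square root, the error on $I'$ is at most
\[
C\big(m_{\ell+1}\alpha_K^{2+\nu}\Omega(I)^\sigma\big)^{1/2}+C\alpha_K^{1/2}\sum_{k\in I'}\|\Delta\zb(k)\|^{(1+\nu)/2}.
\]
H\"older's inequality gives
\[
\sum_I\Omega(I)^{\frac\sigma2}\le C\Big(\frac K{m_\ell}\Big)^{1-\frac\sigma2}V^{\frac\sigma2},\qquad
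\sum_{k=K}^{2K-1}\|\Delta\zb(k)\|^{\frac{1+\nu}2}\le K^{\frac{1-\nu}2}V^{\frac{1+\nu}2}.
\]
Each $I$ contains $m_\ell/m_{\ell+1}$ intervals $I'$, and $V\ge1$. So the sum of all the errors is at most
\[
C\Big(\frac{m_\ell^\sigma}{m_{\ell+1}}K^{2-\sigma}\alpha_K^{2+\nu}\Big)^{1/2}V+C\big(K^{1-\nu}\alpha_K\big)^{1/2}V\le CK^{-\kappa}V,
\]
by $\sigma\le1$ and (\ref{kappa}). Therefore $\Lambda_{\ell+1}\le C_s(\Lambda_\ell+CK^{-\kappa}V)$. The number $R$ of refinements does not depend on $K$, so
\[
\sum_{k=K}^{2K-1}\|\Delta\zb(k)\|=\Lambda_R\le C\|\zb(2K)-\zb(K)\|+CK^{-\kappa}V.
\]

\emph{Step 4: conclusion.} Sum the last inequality over $K=2^j$, $j_0\le j<N$, and use (\ref{top}). For all large $j_0$, this gives
\[
V\le C+\sum_{k<2^{j_0}}\|\Delta\zb(k)\|+C2^{-\kappa j_0}V,
\]
with $C$ independent of $j_0$ and $N$. Choose $j_0$ so that $C2^{-\kappa j_0}\le1/2$. Then $V$ is bounded independently of $N$. \hfill$\Box$

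\begin{remark}\rm
The two terms in (\ref{thr}) are equal at $\nu=(\sqrt5-1)/2$. For smaller $\nu$, some exponents guarantee convergence but not finite fuel. For larger $\nu$, some exponents guarantee finite fuel but not convergence. The square-summable range $1/2<p\le1$ of \cite{Mo} lies entirely inside (\ref{thr}) if and only if $\nu\ge1/2$.
\end{remark}

\begin{remark}\rm
The lower bounds concern algorithm (\ref{alg}) and do not exclude better behaviour of other algorithms. Theorems \ref{thm:conv}(b) and \ref{thm:C1} allow any initial state, including agents at rest with zero surplus. In Theorem \ref{thm:fuel}(b), the initial positions and surpluses are part of the construction.
\end{remark}

\section{Conclusions}

This paper examined whether the convergence theorem of \cite{Mo} can be strengthened to finite fuel or finite distance. For merely differentiable objectives it cannot, with any admissible stepsizes. For stepsizes with exponent $p$ and locally $\nu$-H\"older gradients, finite fuel is guaranteed exactly when $p>1-\nu$, and the worst-case order of growth was found otherwise. In dimension at least two, finite distance is guaranteed exactly when, in addition, $p>1/(2+\nu)$. The thresholds are the same on every fixed strongly connected digraph with at least two agents, once the sampling time and the surplus gain are small enough. Exact conditions for general stepsize sequences and for switching graphs are not settled here.

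\end{document}
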